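\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\def\a{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\cc{\mathbf{c}}
\def\e{\mathbf{e}}
\def\g{\mathbf{g}}
\def\h{\mathbf{h}}
\def\oo{\mathbf{o}}
\def\p{\mathbf{p}}
\def\vv{\mathbf{v}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bth{\boldsymbol{\theta}}
\def\A{\mathbf{A}}
\def\G{\mathbf{G}}
\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A phase transition for locality: Weighted $\ell_1$ recovery\\ independent of the size of the dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
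Weighted $\ell_1$ minimization on the simplex codes a point by charging each dictionary atom its squared distance to the point. It recovers a code exactly when the support is a Delaunay face. We determine how sparse and how local a code must be for this to happen. Take $m$ standard Gaussian atoms in $\real^d$, a fixed center of norm $O(\sqrt d)$, and a code supported on $s$ atoms drawn at random from the $K$ atoms nearest to the center. The decoder knows neither the center nor $K$. As $d$, $s$ and $m/K$ tend to infinity, recovery has a sharp threshold at $d=s\,\psi(K/s)$, where $\psi$ is explicit and $\psi(\kappa)\sim2\log\kappa$. The threshold does not depend on $m$, which may be arbitrarily large. When $d\ge(2e+\varepsilon)s\log(C_\varepsilon K/s)$, with high probability all supports of size $s$ in the neighborhood are recovered at once. Both guarantees are stable under noise that is small relative to the radius of the neighborhood. The exact recovery results also hold for the infinite dictionary given by a Poisson process. In particular, in high dimension the $s$ Poisson points nearest to a fixed point span a Delaunay simplex up to the sharp threshold $s/d=0.6253\ldots$.
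\end{abstract}

\section{Introduction}

Compressive sensing (CS) asks how many measurements $\y=\A\x$ are needed to identify a vector $\x\in\real^m$ with $s$ non-zero entries. Suppose that $\A\in\real^{d\times m}$ has independent Gaussian entries and that $\x$ lies in the probability simplex $\Delta^m$. \citet{DT05,DT09} found the exact answer for linear programming. Recovery of a typical $\x$ has a sharp threshold at
\begin{equation}\label{eq:DT}
d=s\,\psi_{\mathrm{DT}}(m/s),\qquad\text{where }\ \psi_{\mathrm{DT}}(\kappa)\sim2\log\kappa\ \text{ as }\kappa\to\infty .
\end{equation}

The dependence on $m$ is an obstacle in manifold learning. There the columns $\a_1,\dots,\a_m$ of $\A$, called atoms, are meant to fill out a distribution, so $m$ should be very large. As $m$ grows with $d$ fixed, the coherence tends to one and \eqref{eq:DT} stops giving any guarantee. On the other hand, the codes of interest are local, meaning that they use atoms from a small neighborhood. To exploit this, \citet{TTB21} study the program
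\begin{equation}\label{eq:P}
\min_{\z\in\Delta^m}\ \ell_{W,1}(\z)=\sum_{j=1}^m z_j\|\y-\a_j\|^2\quad\text{subject to}\quad \A\z=\y ,
\end{equation}
and prove that it recovers codes supported on a simplex of the Delaunay triangulation of the atoms.

That hypothesis is equivalent to recovery (Lemma \ref{lem:face}), so it plays the role of the null space property in CS. It leaves the quantitative question unanswered. If a code has $s$ non-zero entries in a neighborhood of $K$ atoms, how large must $d$ be? Can $K$ take the place of $m$, even though the decoder is not told where the neighborhood is? We answer both questions for random dictionaries.

\textbf{Related work}: Penalties based on the distance to the atoms appear in \citep{YZG09,EV11}. The link between \eqref{eq:P} and Delaunay triangulations goes back to \citet{ES86} and \citet{Rajan94}. It is developed for sparse coding in \citep{TTB21,KDS23} and, for the penalized program, by \citet{MMT24}. These results show that the solution has at most $d+1$ non-zero entries and identify its support. They do not say which sets of nearby atoms can be supports. Work on Poisson--Delaunay mosaics and related polyhedra, such as \citep{ENR17,KTZ20}, computes expected numbers of faces, whereas we need the probability that a prescribed set of neighbors is a face.

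Phase transitions for weighted $\ell_1$ minimization are known when the weights are supplied as prior information, independently of the matrix \citep{KXAH09}. In \eqref{eq:P} the weights are computed from $\A$ and $\y$ alone. Our main tool is the comparison inequality of \citet{Gordon88}. We use it in the manner of \citet{RV08}, \citet{CRPW12} and \citet{Stojnic13a,Stojnic13b}, and our threshold is a limiting statistical dimension in the sense of \citet{ALMT14}. Those results do not apply directly, because the weights depend on the matrix, the columns are not Gaussian once their weights are known, and the number of columns is not bounded in terms of $d$.

\textbf{Contributions}: We consider Gaussian atoms and the $K$ atoms nearest to a fixed center of norm $O(\sqrt d)$, with $d,s,m/K\to\infty$. For a random support of size $s$ among these atoms, we prove that \eqref{eq:P} has a sharp threshold at
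\[
d=s\,\psi(K/s)
\]
however large $m$ is (Theorem \ref{thm:main}). This covers both bounded and unbounded $K/s$. The function $\psi$ has an explicit parametrization (Theorem \ref{thm:psi}). It differs from $\psi_{\mathrm{DT}}$, but the ratio of the two tends to one. So for large $K/s$ the program needs, to first order, as many measurements as a Gaussian dictionary with only $K$ atoms. We also prove a guarantee that is uniform over the supports in the neighborhood, with the constant $2e$ of \citet{DT09} (Theorem \ref{thm:uniform}), and stability under noise (Theorem \ref{thm:noise}). The exact recovery results extend to Poisson processes, and to continuous densities when $m\to\infty$ first. In that limit their sufficient conditions also hold on manifolds, with $d$ the intrinsic dimension (Theorem \ref{thm:poisson}).

\section{Proposed Model}

We begin with the known deterministic criterion for recovery.

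\begin{definition}
A set $S$ of indices is a \emph{Delaunay face} if the atoms $\a_j$, $j\in S$, are affinely independent and lie on a sphere that has every other atom strictly outside. The set $S$ is \emph{recovered} if every $\x\in\Delta^m$ supported in $S$ is the unique solution of \eqref{eq:P} for $\y=\A\x$.
\end{definition}

\begin{lemma}[cf.\ \citealp{Rajan94,TTB21,MMT24}]\label{lem:face}
Every Delaunay face is recovered. Conversely, if \eqref{eq:P} has a unique solution, then its support is a Delaunay face.
\end{lemma}

\begin{proof}
For feasible $\z$ and every $\p\in\real^d$,
\begin{equation}\label{eq:center}
\ell_{W,1}(\z)=\sum_j z_j\|\p-\a_j\|^2-\|\p-\y\|^2 .
\end{equation}
Let $S$ be a Delaunay face, let $\x$ be supported in $S$, and let $\p$ be the center of the sphere. By \eqref{eq:center} every minimizer is supported in $S$, and by affine independence it equals $\x$. Conversely, uniqueness forces the support to be affinely independent. Strict complementarity in linear programming gives an affine function of $\a_j$ that equals $\|\y-\a_j\|^2$ on the support and is strictly smaller elsewhere. Completing the square gives the sphere.
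\end{proof}

By \eqref{eq:center}, the program behaves as if its weights were measured from any point that we like. This is why it can make use of a neighborhood whose location it does not know.

\begin{definition}\label{def:model}
The \emph{Gaussian model} is a sequence of problems with
\[
d\to\infty,\qquad s\to\infty,\qquad s\le K,\qquad m/K\to\infty .
\]
The atoms are $m$ independent $N(\mathbf 0,\mathbf I_d)$ vectors. The \emph{center} $\oo$ is a deterministic point with $\|\oo\|\le C_0\sqrt d$, where $C_0$ is fixed. The atoms are numbered so that the distances $r_j=\|\a_j-\oo\|$ increase. A \emph{local support} is a set $S\subseteq\{1,\dots,K\}$ of size $s$. A \emph{random local support} is chosen uniformly and independently of the atoms.
\end{definition}

There is no upper bound on $m$. By conditioning, the center may be a fresh Gaussian data point. It may not be one of the atoms. Below, ``w.h.p.'' means with probability tending to one. The constants $c,C>0$ may depend on $C_0$ and on fixed accuracy parameters, but not on $d,s,K,m$.

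Let $Z$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$, and put $q(z)=\E(Z-z)_+^2$. The function $q$ is convex and decreasing, and
\begin{equation}\label{eq:q}
q(z)\ge z_-^2,\qquad q(z)+q(-z)=1+z^2 .
\end{equation}
For $\alpha>0$ and an integer $k\geq1$, integrating first in $u$ gives
\begin{equation}\label{eq:I}
I_k(\alpha,\beta):=\int_\real\E(Z-\beta-\alpha u)_+^k\,e^u\,du=k!\,\alpha^k\exp\Big(\frac1{2\alpha^2}-\frac\beta\alpha\Big).
\end{equation}

\begin{definition}
For $\kappa\ge1$, the \emph{threshold function} is $\psi(\kappa)=\min_{\alpha,\beta\in\real}Q_\kappa(\alpha,\beta)$, where
\[
Q_\kappa(\alpha,\beta)=\int_{-\infty}^0\big(1+(\beta+\alpha u)^2\big)e^u\,du+\int_\real q(\beta+\alpha u)\,(\kappa-\mathbf 1_{u<0})\,e^u\,du .
\]
\end{definition}

The variable $u$ stands for $\log(j/K)$. The first integral accounts for the support and the second for all other atoms. Although the second integral is taken against an infinite measure, the minimization can be carried out explicitly.

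\begin{theorem}\label{thm:psi}
Put $M_1(\beta)=\varphi(\beta)+\beta\Phi(\beta)$ and $\nu(\beta)=\Phi(\beta)/M_1(\beta)$. For each $\kappa\ge1$ the equation
\begin{equation}\label{eq:kappa}
\kappa=\Phi(-\nu(\beta))+\beta M_1(\beta)\exp\Big(\frac{\beta^2-\nu(\beta)^2}{2}\Big)
\end{equation}
has a unique solution $\beta$, and
\[
\psi(\kappa)=(1+\beta^2)\Phi(\beta)+\beta\varphi(\beta).
\]
The minimizer of $Q_\kappa$ is unique, has $\alpha,\beta>0$, and is continuous in $\kappa$. As $\kappa\to\infty$, $\psi(\kappa)\sim2\log\kappa$. Finally, $\psi(1)=2\Phi(\beta_*)=1.599\ldots$, where $\beta_*=0.8399\ldots$ solves $\beta\varphi(\beta)=(1-\beta^2)\Phi(\beta)$.
\end{theorem}

\begin{proof}
The function $Q_\kappa$ is lower semicontinuous and convex. Its first integral is a strictly convex quadratic. It is infinite for $\alpha\le0$ and smooth for $\alpha>0$. Hence it has exactly one critical point, which is its minimizer.

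By \eqref{eq:q},
\begin{equation}\label{eq:Qsplit}
Q_\kappa(\alpha,\beta)=\int_{-\infty}^0q(-\beta-\alpha u)\,e^u\,du+\kappa I_2(\alpha,\beta).
\end{equation}
With $X=(Z+\beta)/\alpha$ this becomes $Q_\kappa=\alpha^2\,\E\gamma(X)$, where
\[
\gamma(t)=(t^2-2t+2-2e^{-t})\mathbf 1_{t>0}+2\kappa e^{-t},\qquad \gamma(t)+\gamma'(t)=t_+^2 .
\]
Note that $M_1=\E(Z+\beta)_+$, and put $M_2=\E(Z+\beta)_+^2=\beta M_1+\Phi(\beta)$. The critical point equations are
\[
\E\gamma'(X)=0,\qquad 2\,\E\gamma(X)=\E[X\gamma'(X)].
\]
Assume the first. Then $\E\gamma(X)=\E X_+^2=M_2/\alpha^2$, so $Q_\kappa=M_2$, which is the stated value. Also $\E\gamma''(X)=2\E X_+=2M_1/\alpha$, and Gaussian integration by parts gives $\E[X\gamma'(X)]=2M_1/\alpha^3$. The second equation is therefore equivalent to $1/\alpha=M_2/M_1=\beta+\nu$. For this $\alpha$,
\[
\E e^{-X}=e^{(\nu^2-\beta^2)/2},\qquad \E[e^{-X}\mathbf 1_{X>0}]=\Phi(-\nu)\,\E e^{-X},\qquad \E[(X-1)\mathbf 1_{X>0}]=\beta M_1 .
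\]
Substituting these into $\E\gamma'(X)=0$ gives \eqref{eq:kappa}. Thus solutions of \eqref{eq:kappa} correspond to critical points, and there is exactly one.

The right side of \eqref{eq:kappa} is continuous and is less than $1$ for $\beta\le0$. Its logarithm is asymptotic to $\beta^2/2$ as $\beta\to\infty$. So the solution is positive, is continuous in $\kappa$, and satisfies $M_2\sim\beta^2\sim2\log\kappa$. The equation for $\beta_*$ has a root in $(0,1)$ and says that $\nu(\beta_*)=\beta_*$. At such a point the right side of \eqref{eq:kappa} is $\Phi(-\beta_*)+\Phi(\beta_*)=1$, and $M_2=2\Phi(\beta_*)$.
\end{proof}

The number $\beta_*$ also arises in the optimal stopping problems of \citet{Shepp69}.

\section{Phase Transition}

We first describe the atoms near the center. We then prove a null space inequality, and finally locate the threshold. Standard concentration inequalities for Gaussian and strongly log-concave measures are used without further comment \citep{Ledoux01}.

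\subsection{Atoms near the center}

Let $F(r)=\Prob(\|\a-\oo\|\le r)$ for a standard Gaussian $\a$, and let $\Lambda=\log F$. The function $\Lambda$ is concave by the theorem of \citet{Prekopa73}. Define the deterministic radius $R$, the length $\delta$, and two rescaled distances by
\[
mF(R)=K,\qquad \delta=\frac1{\Lambda'(R)},\qquad u_j=\Lambda(r_j)-\Lambda(R),\qquad V_j=\frac{r_j^2-R^2}{2R\delta}.
\]
The numbers $F(r_j)=Ke^{u_j}/m$ are the order statistics of $m$ uniform variables. Hence, for a Borel function $H\ge0$,
\begin{equation}\label{eq:moments}
\E\sum_jH(u_j)\le K\int H(u)e^u\,du,\qquad \Var\sum_jH(u_j)\le K\int H(u)^2e^u\,du .
\end{equation}
The first bound is an equality if $H$ vanishes above $\log(m/K)$. Moreover $u_K,u_{K+1}\to0$ in probability. Given $u_{K+1}$, the numbers $u_{K+1}-u_j$ on a random local support, taken in random order, are independent standard exponential variables.

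Choose a unit vector $\e$ with $\oo=\|\oo\|\e$, put $n=d-1$, and write
\[
\a_j-\oo=\xi_j\e+\bb_j,\qquad \bb_j\in\e^\perp\cong\real^n .
\]
Let $\F$ be generated by all pairs $(\xi_j,r_j)$ and the random support. Given $\F$, the directions $\bth_j=\bb_j/\|\bb_j\|$ are independent and uniform. Introduce independent $\chi$ variables $\chi_j$ with $n$ degrees of freedom. Then, given $\F$, the vectors $\g_j=\chi_j\bth_j$ are independent standard Gaussians in $\real^n$.

\begin{lemma}\label{lem:radial}
We have $R\le C\sqrt d$, $R/\delta\le Cd$ and $R/(\delta\sqrt d)\to\infty$. Moreover $V_j\ge u_j$ for all $j$. For each fixed $T$, uniformly over the atoms with $|u_j|\le T$, we have $r_j=R+O(\delta)$ and $V_j-u_j\to0$.
\end{lemma}

\begin{proof}
The density $f=F'$ satisfies
\[
f(r)\ \propto\ r^{d-1}e^{-r^2/2}\int_{-1}^1(1-\tau^2)^{(d-3)/2}e^{-r\|\oo\|\tau}\,d\tau .
\]
The normalized integrand is the density of $\xi_j/r_j$ given $r_j=r$. Call this law $\mu_r$. Its log-density has second derivative at most $-(d-3)$, so its variance is at most $1/(d-3)$. The logarithm of the integral is therefore an even convex function of $r$, with derivative at most $\|\oo\|$ and second derivative at most $\|\oo\|^2/(d-3)$. The median of $F$ is $r_*=\sqrt{d+\|\oo\|^2}+O(1)$, and eventually $R\le r_*$. For $r\le2r_*$ we get
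\begin{equation}\label{eq:logf}
\frac{d-1}r-r\le(\log f)'(r)\le\frac{Cd}r,\qquad |(\log f)''(r)|\le\frac{Cd}{r^2}.
\end{equation}
We claim that whenever $\Lambda(r)\le-2$,
\begin{equation}\label{eq:slope}
c\min\big\{d,\sqrt{d|\Lambda(r)|}\big\}\le r\Lambda'(r)\le Cd .
\end{equation}
For $t\le r$, \eqref{eq:logf} gives $f(t)\ge f(r)(t/r)^{Cd}$, and integrating proves the upper bound. If $r\le\sqrt d/2$, it also gives $f(t)\le f(r)(t/r)^{d/2}$, so $r\Lambda'(r)\ge d/2$. If $r>\sqrt d/2$, we use Gaussian concentration, which gives $r_*-r\le\sqrt{2|\Lambda(r)|}$. By concavity,
\[
\Lambda'(r)\ge\frac{|\Lambda(r)|-\log2}{r_*-r}\ge c\sqrt{|\Lambda(r)|}.
\]
This proves \eqref{eq:slope}. Since $\Lambda(R)=-\log(m/K)\to-\infty$, the bounds on $R/\delta$ follow. Concavity also gives $u_j\le(r_j-R)/\delta\le V_j$.

Put $k_d=\delta(\log f)'(R)$. By \eqref{eq:logf} and $d\delta^2/R^2\to0$, uniformly for bounded $t$,
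\[
\frac{F(R+\delta t)}{F(R)}=1+\int_0^te^{k_dt'+o(1)}\,dt' .
\]
The left side is at most $e^t$ for $t>0$, which forces $\limsup k_d\le1$. It is non-negative for every $t<0$, which forces $\liminf k_d\ge1$. Thus $\Lambda(R+\delta t)-\Lambda(R)\to t$ locally uniformly. By monotonicity, $(r_j-R)/\delta=u_j+o(1)$ when $|u_j|\le T$. The same holds for $V_j$ because $\delta/R\to0$.
\end{proof}

Call the index $j$ \emph{near} if $u_j\le d\,s^{-1/4}$, and \emph{far} otherwise. The next lemma says that the near atoms are Gaussian vectors up to almost equal scale factors.

\begin{lemma}\label{lem:near}
Suppose that $\log K=o(d)$ and $s\le d+1$.
\begin{enumerate}
\item[(a)] There is a deterministic $B\in[cR,R]$ such that the positive numbers $t_j$ defined by $\g_j=t_j\sqrt n\,\bb_j/B$ satisfy $\max_{j\ \mathrm{near}}|t_j-1|\to0$ in probability.
\item[(b)] There is a deterministic affine rescaling $\tilde\xi_j$ of $\xi_j$ with the following property. Given the radii, the variables $\tilde\xi_j$ with $|u_j|\le T$ are independent, uniformly sub-Gaussian, and converge uniformly in law to $N(0,1)$, for each fixed $T$.
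\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:moments}, w.h.p.\ there are $e^{o(d)}$ near atoms and $u_1\ge-2\log K$. So $|u_j|=o(d)$ for all near $j$. We claim that $r_j/R\to1$ uniformly over these $j$. Passing to a subsequence, we may assume that either $\log m=o(d)$ or $\log m\ge cd$. In the first case Gaussian concentration shows that $R$ and all $r_j$ equal $r_*+o(\sqrt d)$. In the second case $\Lambda\le-cd/2$ between $r_j$ and $R$, and \eqref{eq:slope} gives $|\log(r_j/R)|\le C|u_j|/d\to0$.

The mode $\tau(r)$ of $\mu_r$ solves $(d-3)\tau/(1-\tau^2)=-r\|\oo\|$. For $r\le2r_*$ it follows that $|\tau(r)|\le1-c$ and $|\tau'(r)|\le C/\sqrt d$. By strong log-concavity, $\mu_r$ is sub-Gaussian about $\tau(r)$ at scale $d^{-1/2}$. A union bound over $e^{o(d)}$ atoms gives $\xi_j/r_j=\tau(R)+o(1)$ and $\chi_j/\sqrt n=1+o(1)$, uniformly over near $j$. This proves (a) with $B=R\sqrt{1-\tau(R)^2}$.

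If $|u_j|\le T$, Lemma \ref{lem:radial} gives $r_j/R=1+o(d^{-1/2})$ and $r_j-R=o(1)$. Hence $\tau(r_j)-\tau(R)=o(d^{-1/2})$. Expand the log-density of $\mu_{r_j}$ to second order at its mode. This shows that $\sqrt d\,(\xi_j/R-\tau(R))$ is asymptotically centered normal with variance $(1-\tau(R)^2)^2/(1+\tau(R)^2)\in[c,1]$. Dividing by the standard deviation proves (b).
\end{proof}

\subsection{A null space inequality}

We use the following form of the comparison inequality of \citet{Gordon88}. Let $T_1,T_2$ be non-empty compact sets of unit vectors. Let the matrix $\G$, the vectors $\g,\g'$ and the scalar $Z$ have independent standard normal entries. Then
\begin{equation}\label{eq:gordon}
Z+\min_{\vv\in T_1}\max_{\vv'\in T_2}\langle\vv',\G\vv\rangle\quad\text{stochastically dominates}\quad\min_{\vv\in T_1}\langle\g,\vv\rangle+\max_{\vv'\in T_2}\langle\g',\vv'\rangle .
\end{equation}
The idea of comparing exponential moments, used in the next proof, is from \citet{Stojnic13b}.

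\begin{lemma}\label{lem:escape}
Let $\G$ have $n$ rows, let $T$ be a non-empty compact set of unit vectors, and let $t\ge0$. If $t+\E\max_{\vv\in T}\langle\g,\vv\rangle\le\sqrt{zn}$ with $0<z<1$, then
\[
\Prob\Big(\min_{\vv\in T}\|\G\vv\|\le t\Big)\le\sqrt2\,\big(ze^{1-z}\big)^{n/2}.
\]
\end{lemma}

\begin{proof}
Let $X=\min_T\|\G\vv\|$, $\omega=\E\max_T\langle\g,\vv\rangle$ and $\chi=\|\g'\|$. Put $a=\sqrt{zn}$ and $b=n/a-a>0$. By \eqref{eq:gordon} and Gaussian concentration,
\[
e^{b^2/2}\,\E e^{-bX}\le e^{b\omega+b^2/2}\,\E e^{-b\chi}.
\]
So $\Prob(X\le t)\le e^{ab}\,\E e^{-b\chi}$. Inserting $-x^2/2\le a^2/2-ax$ into the density of $\chi$ gives
\[
\E e^{-b\chi}\le\frac{2^{1-n/2}\,\Gamma(n)}{\Gamma(n/2)}\,e^{a^2/2}(a/n)^n .
\]
Stirling's formula gives $\Gamma(n)/\Gamma(n/2)\le2^{-1/2}(2n/e)^{n/2}$. Since $ab=n-a^2$, the claim follows.
\end{proof}

\begin{definition}
A local support $S$ is \emph{stable}, with constant $C$, if
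\begin{equation}\label{eq:NS}
\|\h\|_1\le Cd\left(\frac{\|\A\h\|}{r_K}+\frac{\big(\sum_jh_jr_j^2\big)_+}{r_K^2}\right)
\end{equation}
for all $\h\in\real^m$ such that $\sum_jh_j=0$ and $h_j\ge0$ for $j\notin S$.
\end{definition}

A stable support is recovered. Indeed, let $\hat\x$ solve \eqref{eq:P} for $\y=\A\x$, with $\x$ supported in $S$, and put $\h=\hat\x-\x$. Then $\A\h=\mathbf 0$, and $\sum_jh_jr_j^2\le0$ by \eqref{eq:center} with $\p=\oo$.

Fix $\eta\in(0,1/5]$. For deterministic $\alpha,\beta>0$, define
\begin{equation}\label{eq:DS}
w_j=\beta+\alpha V_j,\qquad \underline w_j=w_j-\eta|w_j|,\qquad D_S=\sum_{j\in S}(1+w_j^2)+\sum_{j\notin S}q(\underline w_j).
\end{equation}
These quantities are $\F$-measurable. The next lemma says that slightly more than $D_S$ measurements suffice. Its proof treats the far atoms deterministically, which is what allows $m$ to be arbitrary.

\begin{lemma}\label{lem:NS}
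Suppose that $\log K=o(d)$, that $\alpha$ is bounded, and that $\alpha\sqrt d\,s^{-1/4}\to\infty$. Let $D\ge s$ be deterministic, with $z=(1+4\eta)^2D/n<1$. There are an event $\mathcal E$ with $\Prob(\mathcal E)\to1$ and a constant $C$, neither depending on $S$, such that for every local support $S$,
\[
\Prob\big(\mathcal E\cap\{S\text{ is not stable with constant }C\}\mid\F\big)\le\sqrt2\,(ze^{1-z})^{n/2}\quad\text{on the event }\{D_S\le D\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that the first $K$ atoms are near, that $r_K\le2R$, and that $|t_j-1|\le\eta$ for all near $j$. It holds w.h.p.\ by Lemmas \ref{lem:radial} and \ref{lem:near}. Condition on $\F$, and assume that $D_S\le D$ and that the first $K$ atoms are near.

Let $\G$ have the columns $\g_j$ with $j$ near. For near $j$ put $\tilde w_j=w_j$ if $j\in S$, and $\tilde w_j=\underline w_j$ otherwise. Define the $\F$-measurable set
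\[
T_S=\big\{\vv:\ \|\vv\|=1,\ \ v_j\ge0\text{ for }j\notin S,\ \ \langle\tilde\w,\vv\rangle\le2\eta\sqrt D\big\}.
\]
Let $\g$ have independent standard normal coordinates $Z_j$. For $\vv\in T_S$,
\[
\langle\g,\vv\rangle\le\Big(\sum_{j\in S}(Z_j-\tilde w_j)^2+\sum_{j\notin S,\ j\text{ near}}(Z_j-\tilde w_j)_+^2\Big)^{1/2}+2\eta\sqrt D .
\]
Hence $\E\max_{T_S}\langle\g,\vv\rangle\le(1+2\eta)\sqrt D$. By Lemma \ref{lem:escape}, outside an event of conditional probability at most $\sqrt2(ze^{1-z})^{n/2}$,
\begin{equation}\label{eq:sing}
\|\G\vv\|>2\eta\sqrt D\quad\text{for all }\vv\in T_S .
\end{equation}
We show that $\mathcal E$ and \eqref{eq:sing} imply \eqref{eq:NS}.

Take $\h\ne\mathbf 0$ as in \eqref{eq:NS}. Put $v_j=h_j/t_j$ for near $j$. Then $\vv\ne\mathbf 0$, because $\h$ has a negative entry in $S$. Put
\[
H=\sum_{j\text{ far}}h_jw_j\ge0,\qquad Y=\langle\w,\h\rangle_++\frac{\sqrt n}B\Big\|\sum_{j=1}^mh_j\bb_j\Big\| .
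\]
Since $|t_j-1|\le\eta$, and by \eqref{eq:q},
\begin{equation}\label{eq:two}
Y\ge\langle\tilde\w,\vv\rangle-\eta\sqrt D\,\|\vv\|+H,\qquad \langle\tilde\w,\vv\rangle\ge-\sqrt D\,\|\vv\| .
\end{equation}
A far atom satisfies
\[
w_j\ge\alpha\,\frac{r_j-R}\delta\cdot\frac{r_j+R}{2R}\ge\frac{\alpha\,d\,s^{-1/4}}{2R}\,r_j .
\]
As $B\ge cR$, it follows that $\sqrt n\,\|\bb_j\|/B\le o(1)\,w_j$, with a deterministic $o(1)$. Since $\G\vv=(\sqrt n/B)\sum_{j\text{ near}}h_j\bb_j$, we get
\begin{equation}\label{eq:Gv}
\|\G\vv\|\le Y+o(1)\,H .
\end{equation}
Suppose that $Y\le\eta\sqrt D\,\|\vv\|$. Then \eqref{eq:two} gives $\vv/\|\vv\|\in T_S$ and $H\le2\sqrt D\,\|\vv\|$. For large $d$, \eqref{eq:Gv} then contradicts \eqref{eq:sing}. Therefore $\|\vv\|\le Y/(\eta\sqrt D)$.

The entries of $\h$ sum to zero and are non-negative off $S$, so
\[
\|\h\|_1\le2\sum_{j\in S}|h_j|\le4\sqrt s\,\|\vv\|\le4Y/\eta .
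\]
Finally, $\langle\w,\h\rangle=\alpha\sum_jh_jr_j^2/(2R\delta)$ and $\|\sum_jh_j\bb_j\|\le\|\A\h\|$. Using $R/\delta\le Cd$ and $r_K\le2R$, we obtain \eqref{eq:NS}.
\end{proof}

\subsection{The threshold}

We can now answer the question asked in the introduction.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$, and let $S$ be a random local support in the Gaussian model.
\begin{enumerate}
\item[(a)] If $d\ge(1+\varepsilon)\,s\,\psi(K/s)$, then w.h.p.\ $S$ is recovered, and it is stable with a constant depending only on $\varepsilon$ and $C_0$.
\item[(b)] If $d\le(1-\varepsilon)\,s\,\psi(K/s)$, then w.h.p.\ $S$ is not a Delaunay face, and no code with support $S$ is the unique solution of \eqref{eq:P}.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $L=\log(K/s)$. We may pass to subsequences throughout. Under (a), Theorem \ref{thm:psi} gives $d\ge cs(1+L)$, so $\log K=\log s+L=o(d)$.

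For the weights in \eqref{eq:DS}, let $\ell(u)=\beta+\alpha u-\eta|\beta+\alpha u|$. This function is increasing and $V_j\ge u_j$, so $q(\underline w_j)\le q(\ell(u_j))$. At each point, $\ell(u)$ equals one of $(1\pm\eta)(\beta+\alpha u)$. By Jensen's inequality and \eqref{eq:I},
\begin{equation}\label{eq:ell}
\int q(\ell(u))^k\,e^u\,du\le\sum_\pm I_{2k}\big((1\pm\eta)\alpha,(1\pm\eta)\beta\big),\qquad k=1,2 .
\end{equation}

\emph{Step 1: recovery when $L\ge L_0$.} Here $L_0\ge6$ is a large constant. Take $\alpha=1/\sqrt{2L}$ and $\beta=(1+2\eta)\sqrt{2L}$. Since $(1-\eta)^{-2}\le1+3\eta$, the exponential factor in each term of \eqref{eq:ell} is at most $e^{-L}=s/K$. By \eqref{eq:moments}, the sum $\sum_jq(\ell(u_j))$ has mean at most $3s/L\le s/2$ and variance $O(s)$. So it is at most $s$ w.h.p.

For $j\le K$ we have $V_j\le V_K$, and $V_K\to0$ in probability. As $\alpha\beta$ is bounded, \eqref{eq:q} gives $w_j^2\le\beta^2+1+q(\underline w_j)$ for all $j\le K$, w.h.p. Thus w.h.p.
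\begin{equation}\label{eq:allS}
D_{S'}\le D:=s\big(2(1+2\eta)^2L+3\big)\quad\text{for every local support }S'.
\end{equation}
Recall that $\psi(\kappa)\sim2\log\kappa$. Choose $\eta$ small and then $L_0$ large, in terms of $\varepsilon$, so that $(1+4\eta)^2D/n\le1-c$. Also $\alpha\sqrt d\,s^{-1/4}\ge cs^{1/4}\to\infty$. Lemma \ref{lem:NS} proves (a) in this case.

\emph{Step 2: recovery when $L<L_0$.} Let $(\alpha,\beta)$ minimize $Q_{K/s}$. By Theorem \ref{thm:psi} it stays in a compact subset of $(0,\infty)^2$. By \eqref{eq:q} and $q(\underline w_j)\ge q(w_j)$,
\[
D_S\le\sum_{j\in S}q(-w_j)+\sum_{j=1}^mq(\ell(u_j)).
\]
On $S$ we have $u_j\le V_j\le V_K$, and $V_j-u_j\to0$ when $u_j$ is bounded. The law of large numbers for exponential variables therefore gives, in probability,
\[
\frac1s\sum_{j\in S}q(-w_j)=\int_{-\infty}^0q(-\beta-\alpha u)\,e^u\,du+o(1).
\]
By \eqref{eq:moments} and \eqref{eq:ell}, the second sum is w.h.p.\ at most $K\int q(\ell(u))e^u\,du+o(s)$. As $\eta\to0$ this integral tends to $I_2(\alpha,\beta)$, uniformly on the compact set. Now compare with \eqref{eq:Qsplit}. For a small $\eta$ depending only on $\varepsilon$, w.h.p.\ $D_S\le D:=(1+\varepsilon/2)\,s\,\psi(K/s)$, and $(1+4\eta)^2D/n\le1-c$. Lemma \ref{lem:NS} completes the proof of (a).

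\emph{Step 3: a necessary condition.} For (b) we may assume that $s\le d+1$, since otherwise the atoms in $S$ are affinely dependent. Suppose that $S$ is a Delaunay face. Write the center of its sphere as $\oo+p\,\e+\cc$ with $\cc\perp\e$. Then
\[
2\langle\bb_j,\cc\rangle\le r_j^2-2p\,\xi_j+\text{const}\quad\text{for all }j,
\]
with equality on $S$. Almost surely no three of the points $(\xi_j,r_j^2)$ are collinear, so $\cc\ne\mathbf 0$. After rescaling, there are a unit vector $\cc$ and real numbers $p_0,p_1,p_2$ such that
\begin{equation}\label{eq:cert}
\langle\bb_j,\cc\rangle\le p_0+p_1\xi_j+p_2r_j^2\quad\text{for all }j,\text{ with equality for }j\in S .
\end{equation}
We show that w.h.p.\ \eqref{eq:cert} has no solution. Part (b) then follows from Lemma \ref{lem:face}.

\emph{Step 4: failure when $K/s\to\kappa<\infty$.} Now $d$, $s$ and $K$ are comparable, so Lemma \ref{lem:near} applies. Fix $T>0$ and let $J=\{j:|u_j|\le T\}$. These indices are near, and w.h.p.\ $|J|\le Cd$. Let $\mathcal C\subseteq\real^J$ consist of the vectors $\z$ for which there are $\alpha,\beta,\omega\in\real$ with
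\[
z_j\le\beta+\alpha V_j+\omega\tilde\xi_j\quad\text{for all }j\in J,\text{ with equality for }j\in J\cap S .
\]
This is an $\F$-measurable polyhedral cone. Let $\G$ have the columns $\g_j$, $j\in J$. If \eqref{eq:cert} holds, then $(\langle\g_j,\cc\rangle/t_j)_{j\in J}\in\mathcal C$. W.h.p.\ $\|\G\|\le C\sqrt d$ and $\max_J|t_j-1|=o(1)$, so \eqref{eq:cert} implies
\begin{equation}\label{eq:close}
\min_{\|\cc\|=1}\dist(\G^\top\cc,\mathcal C)=o(\sqrt d).
\end{equation}

Let $\g\in\real^J$ have independent standard normal coordinates $Z_j$. Then $\dist(\g,\mathcal C)^2/s$ is the minimum over $(\alpha,\beta,\omega)$ of the convex function
\[
\frac1s\sum_{j\in J\cap S}(Z_j-\beta-\alpha V_j-\omega\tilde\xi_j)^2+\frac1s\sum_{j\in J\setminus S}(Z_j-\beta-\alpha V_j-\omega\tilde\xi_j)_+^2 .
\]
On $[-T,T]$, the counting measure of all $u_j$, divided by $s$, converges to $\kappa e^u\,du$. The part that comes from $S$ converges to $\mathbf 1_{u<0}\,e^u\,du$. By Lemmas \ref{lem:radial} and \ref{lem:near}(b), the function above converges in probability, at each point, to
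\[
\int_{-T}^0\big(1+\omega^2+(\beta+\alpha u)^2\big)e^u\,du+\int_{-T}^T\E\,q(\beta+\alpha u+\omega Z)\,(\kappa-\mathbf 1_{u<0})\,e^u\,du .
\]
Pointwise convergence in probability of convex functions is locally uniform \citep{Pollard91}. The limit is coercive, so the minima converge. By Jensen's inequality the limit is minimized at $\omega=0$. As $T\to\infty$, its restriction to $\omega=0$ increases to $Q_\kappa$. These restrictions are continuous and coercive, so their minima increase to $\psi(\kappa)$. Hence, for a large fixed $T$, w.h.p.
\[
\dist(\g,\mathcal C)^2\ge(1-\varepsilon/2)\,s\,\psi(\kappa).
\]

Let $T_2$ be the set of unit vectors in the polar cone of $\mathcal C$. It is non-empty w.h.p., by the last display. For every $\z$ we have $\max_{\vv\in T_2}\langle\z,\vv\rangle\le\dist(\z,\mathcal C)$, with equality if $\z\notin\mathcal C$. Given $\F$, apply \eqref{eq:gordon} to $\G^\top$, with $T_1$ the unit sphere of $\real^n$. The variable on the right of \eqref{eq:gordon} is w.h.p.\ at least
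\[
\sqrt{(1-\varepsilon/2)\,s\,\psi(\kappa)}-(1+o(1))\sqrt n\ \ge\ c\sqrt d .
\]
So w.h.p.\ the minimum in \eqref{eq:close} is at least $c\sqrt d/2$, and \eqref{eq:cert} has no solution.

\emph{Step 5: failure when $K/s\to\infty$.} After decreasing $\varepsilon$ we may assume that $d\le2(1-\varepsilon)sL$. Fix a small $\eta\le1/2$ and put $t=(1+\eta)(s^{-1/2}+n^{-1/2})$, so that $t\to0$. W.h.p.\ the matrix with columns $\bth_j=\g_j/\chi_j$, $j\in S$, has norm at most $(1+o(1))(1+\sqrt{s/n})$. Since $(1+\eta)^{-2}<1-\eta$, every unit vector $\cc$ then satisfies $\langle\bth_j,\cc\rangle\le t$ for at least $\eta s$ indices $j\in S$.

Suppose that \eqref{eq:cert} holds, and let
\[
J=\{j\le K:\ p_0+p_1\xi_j+p_2r_j^2\le t\|\bb_j\|\}.
\]
Then $|J\cap S|\ge\eta s$, and no $\bth_j$ with $j\in J$ lies in the cap $\{\bth:\langle\bth,\cc\rangle>t\}$. The set $J$ is cut out by a half-space from the points $(\xi_j,r_j^2,\|\bb_j\|)\in\real^3$. It therefore belongs to an $\F$-measurable family of at most $(K+1)^4$ sets.

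Given $r_{K+1}$, the first $K$ atoms in random order are independent and identically distributed, and $S$ can be taken to be the first $s$ of them. Apply the Vapnik--Chervonenkis theorem for half-spaces in $\real^3$ to both samples. W.h.p., every set $J$ in the family satisfies $\big||J\cap S|/s-|J|/K\big|\le\eta/2$. So we need only consider sets with $N=|J|\ge\eta K/2$.

Writing a uniform direction as a normalized Gaussian vector shows that each cap above has measure
\[
\pi_0\ge\tfrac12\,\Prob\Big(Z>t\sqrt{n/(1-t^2)}\Big).
\]
Here $nt^2\le(1+o(1))(1+\eta)^2\,2(1-\varepsilon)L$. For small $\eta$ we get $\pi_0\ge e^{-(1-\varepsilon/2)L}$, and so $\pi_0N\ge(\eta/2)\,s\,e^{\varepsilon L/2}$. Caps have VC dimension at most $d$. We use the following net bound \citep{BEHW89}: if $N\ge\max\{d,8/\pi_0\}$, then $N$ independent points miss some cap of measure at least $\pi_0$ with probability at most $2(2eN/d)^d\,2^{-\pi_0N/2}$. Since $s-1\le d\le2sL$, a union bound over the family, given $\F$, bounds the probability of a missed cap by
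\[
\exp\big(CsL^2-c\,s\,e^{\varepsilon L/2}\big)\to0 .
\]
Thus w.h.p.\ \eqref{eq:cert} has no solution.
\end{proof}

Theorem \ref{thm:main} concerns one random support. Guarantees based on the restricted isometry property hold for all supports at once. The next theorem gives such a guarantee within the neighborhood, at the cost of a factor $e$ when $K/s$ is large.

\begin{theorem}\label{thm:uniform}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. In the Gaussian model, if
\[
d\ge(2e+\varepsilon)\,s\log(C_\varepsilon K/s),
\]
then w.h.p.\ every set of at most $s$ of the $K$ atoms nearest to $\oo$ is a Delaunay face. Moreover, w.h.p.\ all local supports are stable, with a constant depending only on $\varepsilon$ and $C_0$.
\end{theorem}

\begin{proof}
Take $C_\varepsilon$ to be a large integer and replace $K$ by $C_\varepsilon K$, which only strengthens the conclusions. Now $L=\log(K/s)$ is large and $d\ge(2e+\varepsilon)sL$. Use the parameters of Step 1 above, for which \eqref{eq:allS} holds w.h.p. For small $\eta$ and large $C_\varepsilon$, the number $z=(1+4\eta)^2D/n$ satisfies $ez\le1-c$. The number of local supports is at most $e^{s(L+1)}\le e^{D/2}\le e^{zn/2}$. By Lemma \ref{lem:NS} and a union bound, the probability that one of them is not stable is at most
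\[
o(1)+\sqrt2\,e^{zn/2}(ze^{1-z})^{n/2}=o(1)+\sqrt2\,(ez)^{n/2}\to0 .
\]
By Lemma \ref{lem:face}, every non-empty subset of a recovered set is a Delaunay face.
\end{proof}

\section{Noisy Measurements}

With noisy data the constraint in \eqref{eq:P} has to be relaxed. We treat a norm constraint, and also the penalized objective used by the encoder of \citet{TTB21}. The hypothesis below holds w.h.p.\ under the conditions of Theorem \ref{thm:main}(a) or Theorem \ref{thm:uniform}.

\begin{theorem}\label{thm:noise}
Let $\x\in\Delta^m$ be supported in a stable local support, and let $\|\y-\A\x\|\le\sigma\le r_K$. Then the following hold, with $C$ depending only on the stability constant.
\begin{enumerate}
\item[(a)] If $\hat\x$ minimizes $\ell_{W,1}(\z)$ over the $\z\in\Delta^m$ with $\|\y-\A\z\|\le\sigma$, then $\|\hat\x-\x\|_1\le Cd\,\sigma/r_K$.
\item[(b)] If $\lambda>0$ and $\hat\x$ minimizes $\frac12\|\y-\A\z\|^2+\lambda\,\ell_{W,1}(\z)$ over $\Delta^m$, then
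\[
\|\hat\x-\x\|_1\le C\Big(d^2\lambda+\frac{d\,\sigma^2}{\lambda\,r_K^2}\Big).
\]
For $\sigma>0$ and $\lambda=\sigma/(r_K\sqrt d)$ this is of order $d^{3/2}\sigma/r_K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\h=\hat\x-\x$ and $\Gamma=\ell_{W,1}(\hat\x)-\ell_{W,1}(\x)$. Since $\|\y-\oo\|\le2r_K$,
\[
\sum_jh_jr_j^2=\Gamma+2\langle\y-\oo,\A\h\rangle\le\Gamma+4r_K\|\A\h\| .
\]
In (a), $\Gamma\le0$ and $\|\A\h\|\le2\sigma$, so \eqref{eq:NS} gives the claim.

In (b), optimality gives $\|\y-\A\hat\x\|^2+2\lambda\Gamma\le\sigma^2$. In particular $\Gamma\le\sigma^2/(2\lambda)$. The negative entries of $\h$ belong to atoms within $3r_K$ of $\y$, so $-\Gamma\le9r_K^2\|\h\|_1$. It follows that $\|\A\h\|\le2\sigma+r_K\sqrt{18\lambda\|\h\|_1}$. By \eqref{eq:NS},
\[
\|\h\|_1\le Cd\Big(\frac\sigma{r_K}+\sqrt{\lambda\|\h\|_1}+\frac{\sigma^2}{\lambda r_K^2}\Big).
\]
Absorb the square root into the left side, and use $\sigma/r_K\le\lambda+\sigma^2/(\lambda r_K^2)$.
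\end{proof}

\section{Numerical Values}

Table \ref{tab:psi} compares $\psi$ with the Donoho--Tanner function $\psi_{\mathrm{DT}}(\kappa)=\min_\beta\{1+\beta^2+(\kappa-1)q(\beta)\}$. The entries are evaluations of the two formulas. For example, when $K=100s$, about $6.8$ measurements per non-zero entry suffice however large the dictionary is. A Gaussian dictionary with only $K$ atoms needs about $5.2$.

\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$K/s$ & $1$ & $2$ & $10$ & $10^2$ & $10^4$\\
\hline
$\psi$: unknown neighborhood of $K$ atoms, $m\gg K$ & 1.6 & 2.1 & 3.8 & 6.8 & 14.3\\
$\psi_{\mathrm{DT}}$: dictionary of $K$ atoms & 1.0 & 1.4 & 2.7 & 5.2 & 12.0\\
\hline
\end{tabular}
\caption{Critical number $d/s$ of measurements per non-zero entry.}
\label{tab:psi}
\end{table}

\subsection{Application: Poisson processes and manifolds}

Because Theorems \ref{thm:main} and \ref{thm:uniform} put no upper bound on $m$, they carry over to dictionaries that fill space. Consider a homogeneous Poisson process in $\real^d$ and its $K$ points nearest to the origin. Let $P(d,s,K)$ be the probability that $s$ of them, chosen at random, form a Delaunay face. Let $P_{\mathrm{all}}(d,s,K)$ be the probability that every choice does.

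\begin{theorem}\label{thm:poisson}
\begin{enumerate}
\item[(a)] Let $d,s\to\infty$ with $s\le K$, and fix $\varepsilon\in(0,1)$. Then $P\to1$ if $d\ge(1+\varepsilon)s\psi(K/s)$, and $P\to0$ if $d\le(1-\varepsilon)s\psi(K/s)$. Under the inequality of Theorem \ref{thm:uniform}, $P_{\mathrm{all}}\to1$. In particular, the probability that the $\lfloor\theta d\rfloor$ points nearest to the origin span a Delaunay simplex tends to $1$ for $0<\theta<\theta_*$ and to $0$ for $\theta>\theta_*$, where
\[
\theta_*=\frac1{2\Phi(\beta_*)}=0.6253\ldots
\]
\item[(b)] Fix $d,s,K$. Draw $m$ atoms independently from a density on $\real^d$ that is continuous and positive at $\oo$. As $m\to\infty$, the probability that a random local support is recovered tends to $P(d,s,K)$. The probability that all local supports are recovered tends to $P_{\mathrm{all}}(d,s,K)$.
\item[(c)] Suppose instead that the atoms have such a density on a $d$-dimensional embedded $C^2$ submanifold through $\oo$, in a Euclidean space of any fixed dimension. Then the lower limits of these two probabilities are at least $P(d,s,K)$ and $P_{\mathrm{all}}(d,s,K)$.
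\end{enumerate}
\end{theorem}

\begin{proof}
For (b), translate $\oo$ to the origin and rescale by $m^{1/d}$. On each fixed ball the atoms converge in total variation to a homogeneous Poisson process. Compute the Voronoi cells of the first $K$ atoms using only the atoms within distance $\rho$ of the origin. If these cells lie in the open ball of radius $\rho/3$, then the remaining atoms do not affect which subsets of the first $K$ atoms are Delaunay faces. Poisson--Voronoi cells are almost surely bounded, so this event has limiting probability tending to one as $\rho\to\infty$. Lemma \ref{lem:face} now gives (b).

For (a), apply (b) to the Gaussian density with $\oo=\mathbf 0$. For each $(d,s,K)$ choose $m\ge dK$ so large that both probabilities are within $1/d$ of their limits. Theorems \ref{thm:main} and \ref{thm:uniform} apply to this sequence. The last claim is the case $K=s$, for which Theorem \ref{thm:psi} gives $\theta_*=1/\psi(1)$.

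For (c), the rescaled atoms converge in distribution to a Poisson process on the tangent space. By Skorokhod's theorem we may assume almost sure convergence. The limit has no ties in distance, so its first $K$ points are the limits of the first $K$ atoms. Take a Delaunay face of the limit, and extend its sphere to the ambient space with the same center and radius. By affine independence, a nearby sphere passes through the corresponding atoms. For large $m$ all other atoms are strictly outside it, so these atoms form a Delaunay face. Lemma \ref{lem:face} and Fatou's lemma finish the proof.
\end{proof}

\section{Conclusion}

For Gaussian dictionaries, we found the sharp threshold at which weighted $\ell_1$ minimization on the simplex recovers a random sparse code near a fixed center. It is governed by the size of the neighborhood, and the size of the dictionary does not enter once $m/K\to\infty$. The same curve describes which sets of neighbors span simplices of a high-dimensional Poisson--Delaunay triangulation.

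We have not shown that the constant $2e$ in the uniform guarantee, or the powers of $d$ in the noise bounds, are optimal. For non-Gaussian densities our results take $m\to\infty$ first, and on manifolds we prove only sufficiency. Dictionaries learned from data are not covered.

\end{document}
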